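# Strongly Rayleigh Distributions Near Real Determinantal Point Processes Have Small Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are strongly Rayleigh and have small probabilistic generating circuits. Bläser (ICML 2023) showed that some strongly Rayleigh distributions have no such circuits, unless the polynomial time hierarchy collapses. We ask how close to a DPP a counterexample can be. We prove that a strongly Rayleigh distribution has polynomial size circuits whenever conditioning on or marginalizing a bounded number of variables turns it into a DPP with a real kernel. For complex Hermitian kernels, this fails already for one variable.

Our method also gives an unconditional dichotomy. Every class of distributions closed under marginalization and external fields either has polynomial size circuits or needs exponential size. The first case occurs exactly when its members on some fixed number of variables satisfy a nontrivial polynomial equation.

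## 1. Introduction

A distribution on $n$ binary variables is a table of $2^n$ numbers, and a tractable model has to compress this table while keeping marginals easy to compute. The probabilistic generating circuits (PGCs) of Zhang et al. (2021) do so by storing an arithmetic circuit for the generating polynomial. Zhang et al. asked which classes of distributions have small PGCs, and singled out the strongly Rayleigh (SR) distributions of Borcea et al. (2009).

The best known SR distributions, DPPs and random spanning trees, have small PGCs because their generating polynomials are determinants. Bläser (2023) used double functions to construct SR distributions without small PGCs, assuming that the polynomial time hierarchy is infinite.

How much does one have to add to a DPP to get such a counterexample? Suppose that $\mu$ is SR, and that $\mu$ conditioned on $X_n=0$ is a DPP. Can $\mu$ conditioned on $X_n=1$ be hard? Without the SR property, the second conditional distribution could be anything.

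### 1.1. Our work

The answer depends on whether the kernel of the DPP is real.

1. **Real kernels.** Fix $k$. If conditioning on or marginalizing $k$ variables turns an SR distribution into a DPP with a real kernel, then the whole distribution has a PGC of polynomial size (Theorem 8.1).
2. **Few cycles.** Consequently, on any graph, every SR distribution on connected spanning subgraphs with at most $k$ independent cycles has a PGC of polynomial size, provided that some spanning tree has positive probability (Corollary 8.3).
3. **Complex kernels.** An SR distribution that is one variable away from a Hermitian DPP can need exponential size (Theorem 9.2).

The circuits come from a general result. If all restrictions of a multilinear polynomial to $d$ variables satisfy one fixed nontrivial equation, then the polynomial has a circuit of size $O(n^{d+3})$ (Theorem 4.4). This answers the general question of Zhang et al. for every class closed under marginalization and external fields (Theorem 5.2).

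We do not determine the optimal dependence on $k$. Our exponent is $O(k2^k)$, and we prove lower bounds of $\Omega(n^{k/2})$ for fixed $k$ and of $2^{\Omega(k^2)}$ for $n=O(k^2)$.

### 1.2. Previous work

Brändén & González D'León (2010) showed that a stable polynomial supported on the bases of a binary matroid is determined up to scaling of the variables. This gives the case $k=0$ of item 2. The case $k=1$ of item 1 concerns interlacers of a determinant, which were studied by Kummer et al. (2015). Examples of interlacers come from minors of the matrix. This suggests expressing the general case through minors that omit at most $k$ rows, which would give size $n^{O(k)}$. Theorem 9.4 shows that no such bound holds.

We use local equations instead. Holtz & Sturmfels (2007) showed that the principal minors of a symmetric $3\times3$ matrix satisfy Cayley's hyperdeterminant, and Kenyon & Pemantle (2014) use relations among minors as recurrences. Eliminating most coordinates with one equation and one of its derivatives is an idea from infinite-dimensional algebraic geometry (Draisma & Eggermont, 2018; Draisma, 2019). Newton iteration inside circuits is a standard tool in factoring (Kaltofen, 1989; Dvir et al., 2009). We are not aware of an earlier circuit upper bound from an arbitrary local equation.

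Our lower bounds adapt the perturbation and smoothing arguments of Nuij (1968). Raghavendra et al. (2019) used perturbations to prove lower bounds for spectrahedra. A gap between $k^2$ and $2^k$ like ours also occurs in a related Ramsey problem for vertex-minors (Ascoli et al., 2026).

### 1.3. Organisation of the paper

Sections 2 and 3 contain the definitions and the known results that we use. Section 4 builds circuits from local equations, and Section 5 derives the dichotomy. Section 6 shows that real determinants have real zeros of high order, and Section 7 shows that nearby stable polynomials inherit them. The main theorem follows in Section 8 and the lower bounds in Section 9. One proof is given in Appendix A.

## 2. Probabilistic generating circuits

We identify an assignment to $X_1,\dots,X_n$ with the set $S\subseteq[n]$ of variables that equal 1. An *outcome* of a distribution $\mu$ is a set of positive probability. The generating polynomial of $\mu$ is $\sum_S\mu(S)x^S$, where $x^S=\prod_{e\in S}x_e$. We write $\partial^S=\prod_{e\in S}\partial/\partial x_e$ and $X=\operatorname{diag}(x_1,\dots,x_n)$.

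**Definition 2.1.** A *circuit* is a directed acyclic graph without parallel edges and with one output node. Its leaves are variables or real constants, and its other nodes are products or weighted sums. Its *size* is the number of nodes. A PGC for $\mu$ is a circuit computing the generating polynomial of $\mu$.

We allow real constants since probabilities can be irrational. Remark 4.5 treats bit length. The next lemma is the standard computation of homogeneous components.

**Lemma 2.2** (Strassen, 1973). *If $f\in\mathbb R[x_1,\dots,x_n]$ has a circuit of size $s$ and indegree at most two, then its Taylor polynomial of degree $n$ at any real point has a circuit of size $O(n^2s)$.*

**Lemma 2.3.** *Fix $D$ monomials in $x_1,\dots,x_n$ and let $s^2+1<D$. There is a nonzero homogeneous polynomial that vanishes at these $D$ coefficients of every polynomial with a circuit of size at most $s$.*

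*Proof.* There are finitely many circuit shapes, each with at most $s^2$ constants. Allow one more constant that multiplies the output. For each shape, the $D$ coefficients are polynomials in fewer than $D$ parameters, so they satisfy a nonzero polynomial equation. Take the product of these equations. It vanishes on a set closed under scaling, hence so does each of its homogeneous components. □

**Corollary 2.4.** *Suppose that the positive multiples of the generating polynomials of some distributions contain a nonempty open subset of a $D$-dimensional affine space. Then one of these distributions needs PGCs of size at least $\sqrt{D-1}$.*

*Proof.* Apply Lemma 2.3 to $D$ monomials whose coefficients are coordinates on the affine space. □

## 3. Strongly Rayleigh distributions

**Definition 3.1.** A polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. It is *real stable* if in addition its coefficients are real. A distribution is SR if its generating polynomial is stable.

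We use the following known results. All polynomials in them are multilinear.

- **(F1)** Let $x^A$ and $x^B$ occur in a stable polynomial, and let $e\in A\triangle B$. Then $x^{A\triangle\{e,e'\}}$ occurs for some $e'\in A\triangle B$, possibly $e'=e$ (Brändén, 2007).
- **(F2)** Let $f\ne0$ be real. For $e\ne e'$, write $f=f_{00}+f_{10}x_e+f_{01}x_{e'}+f_{11}x_ex_{e'}$ and put $\Delta_{ee'}f=f_{10}f_{01}-f_{00}f_{11}$. Then $f$ is stable if and only if every $\Delta_{ee'}f$ is nonnegative at all real points (Brändén, 2007).
- **(F3)** If $f,g$ are real and $f+ig$ is stable, then $f+yg$ is stable, where $y$ is a new variable (Borcea & Brändén, 2009).
- **(F4)** SR distributions are closed under conditioning on variables and under marginalization. Let $g=g_r+\dots+g_{r+k}$ be stable with nonnegative coefficients, where $g_j$ is homogeneous of degree $j$. Then
$$\sum_{j=0}^k\binom kj^{-1}g_{r+j}(x)\,\sigma_{k-j}(y_1,\dots,y_k)\tag{1}$$
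is stable, where $\sigma_j$ is the $j$th elementary symmetric polynomial. In particular, every nonzero $g_j$ is stable (Borcea et al., 2009).
- **(F5)** The support of a homogeneous stable polynomial is the set of bases of a matroid (Choe et al., 2004). Suppose that this matroid is binary and the coefficients are nonnegative. Then the matroid is regular, and there are $\lambda_e>0$ such that the coefficient of each basis $B$ is proportional to $\prod_{e\in B}\lambda_e$ (Brändén & González D'León, 2010, Theorems 1.4 and 3.3, Proposition 3.6, and the proof of Theorem 2.3).

**Definition 3.2.** A distribution is *real determinantal* if its generating polynomial is proportional to $\det(B+XA)$ for real square matrices $A$ and $B$.

**Example 3.3.** A DPP with real marginal kernel $K$ has generating polynomial $\det(I-K+XK)$. If $V$ is a real matrix of full row rank and $K=V^T(VV^T)^{-1}V$, this equals $\det(VXV^T)/\det(VV^T)$. By the Cauchy–Binet formula, this covers the bases of a regular matroid with product weights, and in particular weighted spanning trees.

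**Definition 3.4.** To *remove* a variable means to marginalize it or to condition on a value that it takes with positive probability. The *determinantal distance* of a distribution is the least number of variables whose removal can make it real determinantal.

## 4. Circuits from local equations

**Definition 4.1.** Let $f$ be a real multilinear polynomial and let $S\subseteq[n]$ have $d$ elements. A *restriction* of $f$ to $S$ is obtained by substituting real numbers for the variables outside $S$. We identify it with its vector $(h_T)_{T\subseteq S}\in\mathbb R^{2^d}$ of coefficients, ordering $S$ increasingly. A *local equation of order $d$* for $f$ is a nonzero real polynomial $P$ that vanishes at all restrictions of $f$ to all $d$-element sets.

**Example 4.2.** A product distribution has the local equation $h_\emptyset h_{12}-h_1h_2$ of order two. A polynomial of degree less than $d$ has the local equation $h_{[d]}$.

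We first show that at a suitable base point, a local equation can be solved for the highest derivative.

**Lemma 4.3.** *Let $P$ be a local equation of order $d$ for $f$. There is a point $a\in\mathbb R^n$, and for every $d$-element set $S$ a polynomial $\Phi_S$ of degree at most $\deg P$ in variables $(u_T)_{T\subseteq S}$, such that:*

1. *$\Phi_S\big((\partial^Tf(z))_{T\subseteq S}\big)=0$ whenever $z$ agrees with $a$ on $S$;*
2. *the value $\gamma_S$ of $\partial\Phi_S/\partial u_S$ at $(\partial^Tf(a))_{T\subseteq S}$ is nonzero.*

*Proof.* Let $\rho_S(z)$ be the restriction of $f$ to $S$ obtained by substituting $z_e$ for $x_e$, $e\notin S$. This is a polynomial map, and $P\circ\rho_S=0$.

Among the nonzero iterated partial derivatives $Q$ of $P$ with $Q\circ\rho_S=0$, including $P$ itself, choose one of maximal order and call it $Q_S$. It is not constant, so it has a nonzero first partial derivative. By maximality, the composition of that derivative with $\rho_S$ is nonzero. Therefore
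$$\Gamma_S(z)=\sum_{T\subseteq S}\frac{\partial Q_S}{\partial h_T}(\rho_S(z))\prod_{e\in S\setminus T}(-z_e)$$
is a nonzero polynomial. Indeed, the products are distinct monomials in variables on which $\rho_S$ does not depend.

Choose $a$ with $\Gamma_S(a)\ne0$ for all $S$, and put
$$\Phi_S(u)=Q_S\Big(\sum_{T\subseteq S}u_T\prod_{e\in T}(x_e-a_e)\Big).$$
If $z$ agrees with $a$ on $S$ and $u_T=\partial^Tf(z)$, then the argument of $Q_S$ is the Taylor expansion of $\rho_S(z)$. This gives item 1. The chain rule gives $\gamma_S=\Gamma_S(a)$. □

**Theorem 4.4.** *If a real multilinear polynomial $f$ in $n$ variables has a local equation $P$ of order $d\ge1$, then it has a circuit of size $O(n^{d+3})$. The implied constant depends only on $d$ and $\deg P$.*

*Proof.* We may assume $n\ge d$. Take $a$ and the $\Phi_S$ from Lemma 4.3. Let $\mathfrak m$ be the ideal generated by $x_1-a_1,\dots,x_n-a_n$, and put
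$$z^{(j)}=(x_1,\dots,x_j,a_{j+1},\dots,a_n).$$
For $j=0,\dots,n$, we compute polynomials congruent modulo $\mathfrak m^{n+1}$ to
$$c^{(j)}_T=\partial^Tf(z^{(j)}),\qquad T\subseteq\{j+1,\dots,n\},\quad |T|<d.$$
The $c^{(0)}_T$ are constants, and $c^{(n)}_\emptyset=f$. By multilinearity,
$$c^{(j)}_T=c^{(j-1)}_T+(x_j-a_j)\,\partial^{T\cup\{j\}}f(z^{(j-1)}).\tag{2}$$
If $|T|<d-1$, the last factor was computed in the previous stage.

If $|T|=d-1$, let $S=T\cup\{j\}$ and $w=\partial^Sf(z^{(j-1)})$. Let $c$ be the tuple of all $c^{(j-1)}_{T'}$ with $T'\subsetneq S$, and let $\hat c$ be the tuple that we have computed for it. The point $z^{(j-1)}$ agrees with $a$ on $S$, so $\Phi_S(c,w)=0$. Define
$$w_0=\partial^Sf(a),\qquad w_{t+1}=w_t-\gamma_S^{-1}\,\Phi_S(\hat c,w_t).$$

We claim that $w_t-w\in\mathfrak m^{t+1}$ for $0\le t\le n$. This is clear for $t=0$. Assume it for some $t<n$. We have
$$\Phi_S(c,w_t)-\Phi_S(c,w)=(w_t-w)H$$
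for a polynomial $H$ with $H(a)=\gamma_S$, because $w_t(a)=w(a)$. Hence
$$w_{t+1}-w\equiv(w_t-w)(1-H/\gamma_S)\pmod{\mathfrak m^{n+1}}.$$
The right side lies in $\mathfrak m^{t+2}$, which proves the claim. So we can use $w_n$ in (2).

There are $O(n^d)$ pairs $(j,T)$. Each needs at most $n$ evaluations of a polynomial of bounded degree in $2^d$ variables. We obtain a circuit of size $O(n^{d+1})$ and indegree at most two whose output is congruent to $f$ modulo $\mathfrak m^{n+1}$. Since $\deg f\le n$, the Taylor polynomial of degree $n$ of this output at $a$ is $f$. Apply Lemma 2.2. □

*Remark 4.5.* Let $P$ be fixed and rational. Suppose that the coefficients of $f$ have integer numerators and a common denominator of at most $b$ bits. The product of the $\Gamma_S$ has degree polynomial in $n$, so $a$ can be chosen with integer coordinates of $O(\log n)$ bits. All constants of the circuit then have bit length polynomial in $n$ and $b$. Thus the description size, the measure used by Bläser (2023), is polynomial too.

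## 5. A dichotomy for classes of distributions

Applying an *external field* $\lambda\in\mathbb R_{>0}^n$ means multiplying the probability of each $S$ by $\lambda^S$ and normalizing.

**Definition 5.1.** A class $\mathcal C$ of distributions is *hereditary* if it is closed under external fields and marginalization, with the remaining variables renumbered in order. We write $\mathcal C_d\subseteq\mathbb R^{2^d}$ for the set of its members on $d$ variables.

**Theorem 5.2.** *Let $\mathcal C$ be hereditary.*

1. *If a nonzero homogeneous polynomial vanishes on $\mathcal C_d$ for some $d\ge1$, then all members of $\mathcal C_n$ have PGCs of size $O(n^{d+3})$.*
2. *Otherwise, for every $n$, some member of $\mathcal C_n$ needs PGCs of size at least $\sqrt{2^n-1}$.*

*Proof.* Let $P$ be as in item 1, and let $g$ be the generating polynomial of a member of $\mathcal C_n$. Substituting positive numbers for all but $d$ variables amounts, up to a positive factor, to applying a field and marginalizing. So $P$ vanishes at these restrictions. A polynomial identity that holds on the positive orthant holds everywhere, so $P$ is a local equation for $g$, and Theorem 4.4 applies. Item 2 is Lemma 2.3 with $D=2^n$. □

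In particular, no hereditary class has PGCs of subexponential size without having PGCs of polynomial size. Saving a single parameter at a single value of $d$ is enough.

## 6. Real determinants have zeros of high order

To apply Theorem 4.4, we need an equation. It will say that every restriction has a multiple zero. The zero may lie at infinity, and the following operation lets us move it to the origin.

**Definition 6.1.** Let $(\alpha,\beta)\ne(0,0)$ be a real pair, and let $f=f_0+xf_1$ with $f_0,f_1$ free of $x$. *Rotating* $x$ by $(\alpha,\beta)$ replaces $f$ with
$$(\beta f_0+\alpha f_1)+x(\beta f_1-\alpha f_0)=(\beta-\alpha x)\,f\Big(\frac{\alpha+\beta x}{\beta-\alpha x}\Big).$$

The fraction maps the upper half-plane to itself, so rotations preserve real stability. Up to a positive factor, rotation by $(-\alpha,\beta)$ is the inverse operation.

**Example 6.2.** Rotate $x$ and then set $x=0$. For the pair $(a,1)$, this substitutes $a$ for $x$. Up to normalization, the pairs $(0,1)$, $(1,0)$ and $(1,1)$ give conditioning on 0, conditioning on 1, and marginalization.

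**Lemma 6.3.** *Let $c\ge2$ and $d=(c-1)2^c+1$. Let $p=\det(B+XA)$ with real $m\times m$ matrices $A,B$, and let $S\subseteq[m]$ have $d$ elements. For any rotations of the variables outside $S$, there are rotations of the variables in $S$ such that the rotated polynomial has no monomial of degree less than $c$.*

*Proof.* Let $A_e$ and $B_e$ denote the rows. Rotating each $x_e$ by $(\alpha_e,\beta_e)$ turns $p$ into $\det(M+XM')$, where
$$M_e=\alpha_eA_e+\beta_eB_e,\qquad M'_e=\beta_eA_e-\alpha_eB_e.$$
The coefficient of $x^T$ is a determinant with $m-|T|$ rows from $M$. So it suffices to achieve $\operatorname{rank}M\le m-c$.

Put $t_j=(c-1)2^{c-j}+1$ for $0\le j\le c$. Then
$$t_0=d,\qquad t_c=c,\qquad t_{j-1}=2t_j-1,\qquad t_1+\dots+t_c=d.$$
Split $S$ into sets $S_1,\dots,S_c$ with $|S_j|=t_j$. We construct subspaces $W_j\subseteq\mathbb R^m$ of codimension $t_j$ that contain $M_e$ for all $e\notin S_{j+1}\cup\dots\cup S_c$. The space $W_0$ exists since there are $m-d$ rows outside $S$.

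Given $W_{j-1}$, the $2t_j$ vectors $A_e,B_e$ with $e\in S_j$ are linearly dependent modulo $W_{j-1}$. So there are real pairs, not all zero, with
$$\sum_{e\in S_j}(\alpha_eA_e+\beta_eB_e)\in W_{j-1}.$$
Keep the nonzero pairs and replace the others by $(0,1)$. The resulting $t_j$ rows of $M$ are dependent modulo $W_{j-1}$. Together with $W_{j-1}$, they therefore lie in a subspace $W_j$ of codimension $t_{j-1}-(t_j-1)=t_j$.

Finally, $W_c$ contains all rows of $M$ and has codimension $c$. □

This is where the matrices have to be real. Complex matrices would lead to complex pairs, and those need not preserve stability.

## 7. Stable polynomials inherit zeros of high order

**Lemma 7.1.** *Let $G(x,y_1,\dots,y_k)$ be multilinear and stable. Suppose that $G(x,0)$ is nonzero and has no monomial of degree less than $c$. Then every monomial of $G$ has degree at least $c-k$ in $x$.*

*Proof.* We identify monomials with sets of variables. Fix a monomial $B$ of $G(x,0)$, and let $A$ be any monomial of $G$. If $A$ contains a $y$-variable $e$, apply (F1) to $e$. Since $B$ has no $y$-variables, the new monomial has fewer $y$-variables than $A$ and at most one more $x$-variable. After at most $k$ steps we reach a monomial of $G(x,0)$, which has degree at least $c$. □

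**Definition 7.2.** A real multilinear polynomial is *singular* if, after suitable rotations of its variables, it has no constant and no linear terms.

**Lemma 7.3.** *For every $d$, a nonzero rational polynomial $P_d$ vanishes at all singular polynomials in $d$ variables.*

*Proof.* Scaling a pair only scales the result, so we may assume that each pair is $(\alpha_e,1)$ or $(1,0)$. Fix one of these $2^d$ patterns. A singular polynomial is obtained by applying the rotations $(-\alpha_e,\beta_e)$ to a polynomial with $2^d-d-1$ free coefficients. Its $2^d$ coefficients are therefore polynomials over $\mathbb Q$ in at most $2^d-1$ parameters, and they satisfy a nonzero rational equation. Multiply these equations over all patterns. □

## 8. Circuit upper bounds

**Theorem 8.1.** *Let $d=(k+1)2^{k+2}+1$. Every SR distribution on $n$ variables with determinantal distance at most $k$ has a PGC of size $O(n^{d+3})$. The implied constant depends only on $k$.*

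*Proof.* We may assume that exactly $k$ variables are removed and that $m=n-k\ge d$. Call the removed variables $y_1,\dots,y_k$, and write the generating polynomial as
$$F(x,y)=\sum_{J\subseteq[k]}f_J(x)\,y^J.$$
The removal gives a nonzero multiple of some $p=\det(B+XA)\neq0$ with $A,B$ real. We show that every restriction of every $f_J$ to $d$ variables is singular.

Let $S\subseteq[m]$ have $d$ elements, and let real numbers $a_e$, $e\notin S$, be given. Rotate the variables of $F$ as follows:

- each $x_e$ with $e\notin S$ by $(a_e,1)$;
- the $x_e$ with $e\in S$ as in Lemma 6.3, applied to $p$ with $c=k+2$;
- each $y_j$ by the pair from Example 6.2 that describes its removal.

The result $G(x,y)$ is stable, and $G(x,0)$ is a nonzero multiple of the rotated $p$. So $G(x,0)$ is nonzero and has no monomial of degree less than $k+2$. By Lemma 7.1, every monomial of $G$ has degree at least two in $x$.

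This remains true when we undo the rotations of the $y_j$. Hence each rotated $f_J$ has no constant and no linear terms. Setting $x_e=0$ for $e\notin S$ in it gives a rotation of the restriction of $f_J$ at $(a_e)_{e\notin S}$. That restriction is therefore singular.

By Lemma 7.3, $P_d$ is a local equation for each $f_J$. Theorem 4.4 gives circuits of size $O(n^{d+3})$ for these $2^k$ polynomials, and hence for $F$. □

The hypothesis of the theorem can sometimes be read off from the set of outcomes alone.

**Corollary 8.2.** *Let $\mu$ be an SR distribution on $n$ variables whose outcomes differ in size by at most $k$. Suppose that for some size $j$ that occurs, all outcomes of size $j$ are bases of one binary matroid $M$. Then $\mu$ has a PGC of size $O(n^{d+3})$, with $d$ as above.*

*Proof.* Let $g$ be the generating polynomial of $\mu$. By (F4) and (F5), the outcomes of size $j$ are the bases of a matroid $N$.

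Suppose that $N$ has the uniform matroid $U_{2,4}$ as a minor. Then there are a set $I$ and four further elements such that $I$ together with any two of them is a basis of $N$. These six sets are bases of $M$, so $M$ has such a minor too. A matroid is binary if and only if it has no $U_{2,4}$ minor (Tutte, 1958), so this is impossible and $N$ is binary.

By (F5) and Example 3.3, $g_j$ defines a real determinantal distribution. The polynomial (1) generates an SR distribution, and conditioning on suitable values of its $k$ new variables gives a multiple of $g_j$. So Theorem 8.1 applies to (1). Setting all new variables to 1 gives $g$. □

**Corollary 8.3.** *Fix $k$. Let $\mu$ be an SR distribution on edge sets of a multigraph $(V,E)$. Suppose that every outcome is a connected spanning subgraph with at most $|V|-1+k$ edges, and that some outcome is a spanning tree. Then $\mu$ has a PGC of size polynomial in $|E|$.*

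*Proof.* Apply Corollary 8.2 to the cycle matroid, with $j=|V|-1$. □

## 9. Circuit lower bounds

We first show that Theorem 8.1 fails for complex kernels. Let $n\ge2$ and $\omega=n+i$. Let $L$ be the Hermitian $n\times n$ matrix with entries $n$ on the diagonal, $i$ above it, and $-i$ below it.

Add $t$ to all entries of a principal submatrix of order $s$. Its determinant is affine in $t$, and equals $\omega^s$ at $t=i$ and $\bar\omega^s$ at $t=-i$. So the principal minor is $\operatorname{Re}\omega^s$. This is a positive integer, because $s\arg\omega<1$. Hence $L$ is positive definite, and
$$W(x)=\det(I+XL)=\operatorname{Re}\prod_{e=1}^n(1+\omega x_e)$$
is a multiple of the generating polynomial of a Hermitian DPP. Real and imaginary parts of polynomials are taken coefficientwise. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$.

**Lemma 9.1.** *If $g$ is real and multilinear with $\|g\|\le\varepsilon:=(n+2)^{-3n}$, then $W+g$ is stable and has positive coefficients.*

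*Proof.* Positivity holds since all coefficients of $W$ are at least 1. Fix $e\ne e'$ and real values of the other variables $x_l$. Put $Z=\prod_l(1+\omega x_l)$ and $\Pi=\prod_l(1+x_l^2)$. Expanding with $\omega=n+i$ gives
$$\Delta_{ee'}W=(\operatorname{Re}\omega Z)^2-\operatorname{Re}Z\cdot\operatorname{Re}\omega^2Z=|Z|^2.$$
The quadratic form $(u+nx)^2+x^2$ in $(u,x)$ has determinant 1 and trace $n^2+2$. Therefore $|1+\omega x|^2\ge(1+x^2)/(n^2+2)$, and
$$\Delta_{ee'}W\ge(n+2)^{4-2n}\,\Pi.$$

For any multilinear $f$, the four coefficients in (F2) are at most $\|f\|\sqrt\Pi$ in absolute value. Also $\|W\|\le(n+2)^n$. So adding $g$ changes $\Delta_{ee'}$ by at most
$$(4\|W\|\|g\|+2\|g\|^2)\,\Pi\le6(n+2)^{-2n}\,\Pi.$$
Thus $\Delta_{ee'}(W+g)>0$, and (F2) applies. □

**Theorem 9.2.** *For every $n$, there is an SR distribution on $n$ variables that becomes a Hermitian DPP when conditioned on $X_n=0$ and needs PGCs of size $\Omega(2^{n/2})$.*

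*Proof.* Let $h$ be the generating polynomial of any distribution on $n-1$ variables. By Lemma 9.1, $F=W+\varepsilon x_nh$ is a multiple of the generating polynomial of an SR distribution. Setting $x_n=0$ gives the DPP defined by a principal submatrix of $L$.

Tracking real and imaginary parts gives a circuit of size $O(n)$ for $W$. Since $h=\varepsilon^{-1}(F-W)|_{x_n=1}$, a PGC of size $s$ for our distribution gives one of size $s+O(n)$ for $h$. By Corollary 2.4, some $h$ needs size at least $\sqrt{2^{n-1}-1}$. □

Taking for $h$ the distribution of Bläser (2023) gives an explicit example. It has no PGCs of polynomial description size unless the polynomial time hierarchy collapses.

We now return to real kernels. The exponent in Theorem 8.1 has to grow with $k$.

**Theorem 9.3.** *For $1\le k<n$, some SR distribution on $n$ variables with determinantal distance at most $k$ needs PGCs of size at least $\sqrt{\binom nk-1}$.*

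*Proof.* By Lemma 9.1 and (F4), the homogeneous stable polynomials of degree $k$ with positive coefficients contain an open set of dimension $\binom nk$. Conditioning such a distribution on $k$ variables being 1 leaves the generating polynomial $1=\det I$. Apply Corollary 2.4. □

The next result rules out a bound of the form $n^{O(k)}$. It shows that distance $O(\sqrt n)$ already allows exponential size.

**Theorem 9.4.** *Let $\ell\ge1$, $k=2\ell+1$ and $m=\ell(\ell+3)/2\ge k^2/8$. Some SR distribution on $m+k$ variables with determinantal distance at most $k$ needs PGCs of size at least $\sqrt{2^m-1}$.*

The proof is in Appendix A. We do not know whether distance $O(\log n)$ allows exponential size.

## A. Omitted proofs

*Proof of Theorem 9.4.* We take a real determinant whose zeros have order at most $\ell$, smooth them using the additional variables, and then perturb. We work on the open unit disc $\mathbb D$ and return to the half-plane at the end.

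**Step 1: the determinant.** Real symmetric matrices of corank greater than $\ell$ have codimension $\binom{\ell+2}2=m+1$. Changing the diagonal adds at most $m$ parameters, as in the count of Ledermann (1937). So there is a real symmetric $m\times m$ matrix $C$ such that every principal submatrix has corank at most $\ell$, whatever real numbers are put on its diagonal.

Let $U=(C+iI)^{-1}(C-iI)$, which is unitary. Put $Z=\operatorname{diag}(z)$ and $q(z)=\det(I-UZ)$. Then $q$ has no zeros in $\mathbb D^m$. If $z_e=(\beta_e+i\alpha_e)/(\beta_e-i\alpha_e)$ for all $e$, then
$$(C+iI)(I-UZ)\operatorname{diag}(\beta-i\alpha)=2i\big(\operatorname{diag}(\beta)-C\operatorname{diag}(\alpha)\big).\tag{3}$$

We claim that for $z\in\overline{\mathbb D}^m$, the eigenvalue 1 of $UZ$ has algebraic multiplicity at most $\ell$. Since $UZ$ is a contraction, this multiplicity equals the dimension of the eigenspace. An eigenvector $\xi$ has the same Euclidean norm as $Z\xi$, so $\xi_e=0$ whenever $|z_e|<1$. Replacing these $z_e$ by 1 can only enlarge the eigenspace.

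We may thus assume $|z_e|=1$ for all $e$, and take $\alpha,\beta$ real in (3). On the right side, the columns with $\alpha_e=0$ are nonzero multiples of unit vectors. Deleting them and the corresponding rows preserves the corank. Up to scaling of columns, what remains is a principal submatrix of $C$ with a changed real diagonal. This proves the claim.

**Step 2: smoothing.** Let $\Theta=\sum_ez_e\,\partial/\partial z_e$ and $T_r=1+(r-1)\Theta/m$. Let $g$ be multilinear without zeros in $\mathbb D^m$. At a point of $\mathbb D^m$, write $g=g_0+g_1z_e$. Then $|g_1z_e|<|g_0|$, so $g_1z_e/g$ has real part less than $1/2$. The same holds for the average $u=\Theta g/(mg)$, which means $|u|<|1-u|$. Therefore $T_rg=(1-u+ru)g$ has no zeros in $\mathbb D^m$ when $|r|\le1$.

It follows that the multilinear polynomial
$$E(z,r)=T_{r_1}\cdots T_{r_\ell}\,q$$
has no zeros in $\mathbb D^m\times\overline{\mathbb D}^\ell$. An affine function $a+br$ without zeros in $\overline{\mathbb D}$ satisfies $|a+br|\ge|a|(1-|r|)$ there. Applying this to each $r_j$ gives
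$$|E(z,r)|\ge|E(z,0)|\prod_{j=1}^\ell(1-|r_j|).\tag{4}$$

Fix $z\in\overline{\mathbb D}^m$ and put $\chi(\zeta)=\det(\zeta I-UZ)$. Then $m^\ell E(z,0)$ is the value of $(\zeta\,d/d\zeta)^\ell\chi$ at $\zeta=1$. All roots of $\chi$ lie in $\overline{\mathbb D}$. The operator $\zeta\,d/d\zeta$ preserves the degree, and by the Gauss–Lucas theorem it keeps the roots in $\overline{\mathbb D}$.

If 1 is a root, the operator lowers its multiplicity by one. If 1 is not a root, it does not become one, because the logarithmic derivative $\sum_\lambda1/(1-\lambda)$, summed over the roots, has positive real part. By Step 1, $E(z,0)\ne0$. By compactness, $|E(z,0)|\ge\eta$ on $\overline{\mathbb D}^m$ for some $\eta>0$.

**Step 3: perturbation.** Substitute $r_j=(2+v_j+w_j)/4$ with new variables $v_j,w_j$. For $v\in\mathbb D$, the parallelogram law gives $|(1+v)/2|\le1-|1-v|^2/8$. So for $v_j,w_j\in\mathbb D$,
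$$1-|r_j|\ge\frac{|1-v_j|^2+|1-w_j|^2}{16}\ge\frac{|1-v_j|\,|1-w_j|}8.$$
Let $h(z)$ be any real multilinear polynomial with $\|h\|<8^{-\ell}\eta$. By (4), the multilinear polynomial
$$E_h=E(z,r)+h(z)\prod_{j=1}^\ell(1-v_j)(1-w_j)$$
has no zeros in $\mathbb D^{m+2\ell}$. Setting all $v_j$ and $w_j$ to 1 gives $q$.

**Step 4: back to distributions.** Substitute $z_e=(1+ix_e)/(1-ix_e)$, and replace the $v_j,w_j$ in the same way by variables $y_1,\dots,y_{2\ell}$. Multiplying by all denominators gives a stable multilinear polynomial. By (3), after division by a constant independent of $h$, we obtain a stable $G_h$ with $G_h(x,0)=\det(I-CX)$.

By (F3), $F_h=\operatorname{Re}G_h+y_0\operatorname{Im}G_h$ is real stable. Its constant term is 1, and setting its $k$ variables $y_0,\dots,y_{2\ell}$ to zero gives $\det(I-CX)$.

Finally, replace every variable $t$ by $t/(1+Rt)$ and multiply by $1+Rt$. This is an invertible linear operation that preserves real stability. Each resulting coefficient is a monic polynomial in $R$. Since $h$ ranges over a bounded set, one sufficiently large $R$ makes all coefficients positive for all $h$.

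After normalization we have SR distributions. Conditioning on the $k$ additional variables being 0 gives a multiple of $\det(I+X(RI-C))$, so their determinantal distance is at most $k$. The map from $h$ to the unnormalized polynomial is affine and injective, and $h$ ranges over an open subset of $\mathbb R^{2^m}$. Corollary 2.4 completes the proof. □
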